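# Faster Principal Component Regression and Noise-Stable Fractional Recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that principal component regression (PCR) with threshold precision $1\pm\gamma$ takes time $\widetilde O\big(N+r^\omega+(r^2+r\sqrt N)/\gamma\big)$, where $N$ is the input size and $r$ is the effective dimension. For most thresholds this drops to $\widetilde O(N+r^\omega+r^2/\gamma)$. For most thresholds one can also dispense with $\gamma$: without any eigengap assumption, the exact PCR solution of an $n\times d$ instance can be approximated to high accuracy in time $\widetilde O(N+r^3)$, or $r^{o(1)}\widetilde O(nd+r^{2.5})$. Earlier PCA-free algorithms either multiply $N$ by $1/\gamma$ or depend polynomially on the dimension and the condition number.

The main tool is a fractional-order recurrence for indefinite linear systems. It forgets sampling noise in each eigendirection at a rate proportional to the distance of the eigenvalue from the threshold.

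## 1 Introduction

A standard way to denoise data is to discard its directions of small variance. For a matrix $A\in\mathbb R^{n\times d}$ and a threshold $\lambda$, this leads to two problems:

> *Principal component projection (PCP):* keep only the part of a vector lying in the eigenspaces of $A^\top A$ with eigenvalue at least $\lambda$.
>
> *Principal component regression (PCR):* minimize $\|Ax-b\|$ over the span of those eigenspaces.

Both are easy after a principal component analysis (PCA). However, iterative PCA makes at least one product with $A$ per component, and direct PCA first forms $A^\top A$.

### 1.1 Approximating PCP Without $1/\gamma$ Passes

In $(\gamma,\varepsilon)$-approximate PCP and PCR, eigenvalues within a factor $1\pm\gamma$ of $\lambda$ may be kept only partially (see Section 3). Frostig, Musco, Musco and Sidford [FMMS16] reduced these problems to $\widetilde O(\gamma^{-2})$ ridge regressions. The main theorem of Allen-Zhu and Li [AL17] reduces them to

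$$\boxed{\widetilde O(\gamma^{-1})\text{ ridge regressions, each of which reads all of }A.}$$

Jin and Sidford [JS19] replaced these calls by a stochastic solver and obtained nearly linear time for sufficiently large inputs.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A^\top A$, and put

$$N=\mathrm{nnz}(A)+n+d,\qquad \kappa=\frac{\lambda_1}{\lambda},\qquad F=1+\frac{\|A\|_F^2}{\lambda},\qquad r=1+\sum_j\frac{\lambda_j}{\lambda_j+\lambda}.$$

The effective dimension $r$ satisfies $r\le F$ and $r\le 1+\min\{n,d\}$. The table lists running times up to logarithmic factors. Here $\omega$ is the exponent of matrix multiplication, and "most" means 99% of the thresholds in any interval $[\lambda_0,2\lambda_0]$, for every matrix $A$.

| Method | Every threshold | Most thresholds |
|---|---|---|
| [AL17] with accelerated SVRG | $(N+\sqrt{NdF})/\gamma$ | same |
| [AL17] with a sketched ridge solver | $r^\omega+(N+r^2)/\gamma$ | same |
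| [JS19] | $N+\sqrt{NdF\kappa}/\gamma$ | same |
| **Here, sampling rows** | $N+(dF+\sqrt{Ndr})/\gamma$ | $N+dF/\gamma$ |
| **Here, sampling blocks** | $N+r^\omega+(r^2+r\sqrt N)/\gamma$ | $N+r^\omega+r^2/\gamma$ |
| **Here, with deflation** | see Theorem 7.1 | $N+r^3$, or $(nd+r^{2.5})r^{o(1)}$ |

*Remark 1.1.* The bound of [JS19] improves on the first row only when $N\ge dF$. In that range our row-sampling bound is $\widetilde O(N+\sqrt{NdF}/\gamma)$, which removes the factor $\sqrt\kappa$. Our block-sampling bound is never worse than the second row.

For an example, take $n=d=r^2$, $N=r^3$, $F=\Theta(r)$ and $\gamma=1/r$. The first three rows, and block power iteration, all give $r^4$ or more. We obtain $r^{3.5}$ for every threshold and $r^3$ for most.

For a dense matrix with $n=d^{1.5}$, the last row is almost linear in the input size $d^{2.5}$. The best known bound for merely forming $A^\top A$ is $d^{8/3+o(1)}$ [Uzn26].

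### 1.2 From PCP to Shifted Linear Systems

As in [JS19], we work with the shifted matrices $A^\top A-\lambda(1+\mathrm i\delta)I$. We show that a solver for all $\delta\ge\eta$ cuts the number of iterations of [AL17] from $\widetilde O(1/\gamma)$ to $\widetilde O(1+\eta/\gamma)$.

**Main Challenges.** An iterative solver for a shifted system takes about $1/\delta$ steps, so each step should read only a small sample of $A$.

- *Noise.* If an iteration damps all directions at rate $\delta$, sampling errors persist for $1/\delta$ steps. The usual analysis then asks for $r/\delta$ rows per step, or $r/\delta^2$ rows in total.
- *Dimension.* Even one row costs $d$ to process, and $d$ may far exceed $r$.

### 1.3 Our Results and Main Ideas

Our running times are governed by the *threshold dimension*

$$r_\eta=r+\sum_j\frac{\lambda_j}{|\lambda_j-\lambda|+\eta\lambda},\qquad 0<\eta\le1 .$$

It is at most $3r/\eta$, and it is $\widetilde O(r)$ for most thresholds.

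To handle noise, we replace the time difference of a first-order method by a fractional difference, of order about $1-1/\log(1/\delta)$. The method still takes $\widetilde O(1/\delta)$ steps. However, an error at relative distance $x$ from the threshold now accumulates total energy only $\widetilde O(1/(x+\delta))$. Summing over eigenvalues, $\widetilde O(r_\delta)$ samples per step suffice.

To handle the dimension, we pass to a Schur complement of size $\widetilde O(r)$. We never form it. Instead, we estimate its action from chains of small submatrices of $A$.

Finally, only $O(\eta r_\eta)$ eigenvalues lie within relative distance $\eta$ of the threshold. Deflating them replaces the remaining factor $\eta/\gamma$ by logarithms.

### 1.4 Related Work

The closest works are [AL17], whose sign polynomial we use as a black box, and [JS19], from which we take the idea of solving shifted systems stochastically. Musco, Musco and Sidford [MMS18] match [AL17] with the Lanczos method. Mor-Yosef and Avron [MA19] sketch PCR under a different notion of approximation.

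Yarotsky [Yar25] identifies stochastic gradient methods with contours in the complex plane and measures their noise by Parseval's identity. He uses corners of order above one at the edge of a positive spectrum. Our recurrence has a corner of order below one at an *interior* point of the spectrum. Fractional difference schemes and their fast evaluation are classical [Lub86, HLS85].

Several supporting ideas are also borrowed:

- two-sided sketching for low-rank approximation [CW13, CNW16];
- sketched preconditioning at the effective dimension [DMY25];
- sampling weights from random projections [SS11], computed along a decreasing sequence of regularizers [KLMMS14];
- sampled Neumann series, which go back to Ulam and von Neumann.

**Roadmap.** Section 2 lists the tools we cite. Section 3 reduces PCP and PCR to shifted systems. Section 4 analyzes the recurrence. Sections 5 and 6 turn it into solvers. Section 7 proves the main theorems.

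## 2 Preliminaries

We assume $\|A\|\le1$, $\lambda,\varepsilon\in(0,1)$ and $\gamma\in(0,2/3]$. Let $\nu_j$ be the eigenvector for $\lambda_j$. Let $P_\lambda$ project onto the eigenvectors with $\lambda_j\ge\lambda$, and let $x^*_\lambda=(A^\top A)^\dagger P_\lambda A^\top b$ be the exact PCR solution. A scalar added to a matrix stands for that multiple of $I$.

Since $\lambda_j+\lambda\le\frac2\eta(|\lambda_j-\lambda|+\eta\lambda)$, we have

$$r\le r_\eta\le 3r/\eta. \tag{2.1}$$

Also, $r_\eta$ is nonincreasing in $\eta$, and $\eta r_\eta$ is nondecreasing. We assume that $r$ and $r_\gamma$ are given. Upper bounds may be supplied instead, and then appear in the running time.

We count exact arithmetic operations, including elementary functions of scalars. The notation $\widetilde O$ hides polylogarithmic factors in $n$, $d$, $1/\lambda$, $1/\gamma$, the inverse accuracy and the inverse failure probability. All randomized guarantees hold with high probability and are combined by union bounds.

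**Definition 2.1.** We can *apply $X$ in time $t$* if, given $u$ and $\varepsilon'$, we can compute a vector within $\varepsilon'\|u\|$ of $Xu$ in time $\widetilde O(t)$.

Accuracy costs only logarithms. Hence the property is preserved under sums and products of $\widetilde O(1)$ matrices of polynomially bounded norm. By the Neumann series, it also passes from $X^{-1}$ and $\Delta$ to $(X+\Delta)^{-1}$ whenever $\|X^{-1}\|\|\Delta\|\le1/2$.

### 2.1 Ridge Regression and the Sign Function

SVRG applies $(A^\top A+\lambda)^{-1}$ in time $N+dF$ (see [FMMS16, JS19]).

**Lemma 2.2** ([AL17], Theorems 5.1 and 6.4, Lemma 5.4). *For $\alpha,\varepsilon\in(0,1/2)$ there is a polynomial $g$ with $|g|\le1$ on $[-1,1]$ and $|g(x)-\operatorname{sgn}(x)|\le\varepsilon$ for $\alpha\le|x|\le1$. For symmetric $S$ with $\|S\|\le1$, one can apply $g(S)$ using $O(\alpha^{-1}\log\frac1{\alpha\varepsilon})$ applications of $S$ and vector operations.*

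To get $|g|\le1$, take their polynomial for accuracy $\varepsilon/2$ and divide it by $1+\varepsilon/2$.

### 2.2 Sketching and Dense Linear Algebra

Let $\omega\in(2,5/2]$ be such that $k\times k$ matrices can be multiplied in time $O(k^\omega)$. Fix a sufficiently small absolute constant $\epsilon_0$.

**Fact 2.3.**

1. (Johnson–Lindenstrauss.) *The squared row norms of a matrix can be estimated within a factor 2 from its products with $\widetilde O(1)$ Gaussian vectors.*
2. [Coh16] *For every $q$ there is a random matrix $\Omega$, called a* sketch of order $q$, *with $\widetilde O(q)$ rows and $\widetilde O(1)$ nonzeros per column. On any fixed real or complex subspace of dimension at most $2q$, it preserves all squared norms within a factor $1\pm\epsilon_0$.*
3. [IMH82] *The inverse of a $k\times k$ matrix, or an orthonormal basis of its range, takes time $\widetilde O(k^\omega)$, by rank-revealing elimination and Cholesky factorization.*
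4. [BGKS20, Sha25] *For Hermitian $X$ of size $k$, time $\widetilde O(k^\omega)$ suffices to find a square $V$ and a real diagonal $\Lambda$ with $\|X-V\Lambda V^*\|\le\varepsilon'\|X\|$ and $\|V^*V-I\|\le\varepsilon'$.*
5. [Uzn26] *A $k\times k$ matrix can be multiplied by $\lceil\sqrt k\rceil$ vectors in time $k^{2+o(1)}$.*

Item 5 is used only for our bounds that involve $nd$.

## 3 Approximate PCP and PCR

### 3.1 Notions of Approximation

We use the definitions of [AL17].

**Definition 3.1.** A vector $\xi$ is a $(\gamma,\varepsilon)$-approximate PCP of $\chi$ if

1. $\|P_{(1+\gamma)\lambda}(\xi-\chi)\|\le\varepsilon\|\chi\|$;
2. $\|(I-P_{(1-\gamma)\lambda})\xi\|\le\varepsilon\|\chi\|$;
3. $|\langle\nu_j,\xi-\chi\rangle|\le|\langle\nu_j,\chi\rangle|+\varepsilon\|\chi\|$ whenever $|\lambda_j-\lambda|\le\gamma\lambda$.

**Definition 3.2.** A vector $x$ is a $(\gamma,\varepsilon)$-approximate PCR solution if

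$$\|(I-P_{(1-\gamma)\lambda})x\|\le\varepsilon\|b\|\quad\text{and}\quad\|Ax-b\|\le\|Ax^*_{(1+\gamma)\lambda}-b\|+\varepsilon\|b\|.$$

We call the outputs *$\varepsilon$-exact* if $\|\xi-P_\lambda\chi\|\le\varepsilon\|\chi\|$ and $\|x-x^*_\lambda\|\le\varepsilon\|b\|$.

### 3.2 Reduction to Shifted Systems

From here through Section 6, and in the appendices, we divide $A$ by $\sqrt\lambda$ so that the threshold is 1. This leaves $N,F,r,r_\eta$ unchanged. A *height* is a power of two in $[\gamma/64,1/64]$. Write

$$M=A^\top A,\qquad R_\delta=(M-1-\mathrm i\delta)^{-1}.$$

For a height $\eta$, let $h$ be the number of heights $\delta\ge\eta$, and define

$$S_\eta=\frac1{h+1}\Big[(M-1)(M+1)^{-1}+\sum_{\text{heights }\delta\ge\eta}\delta\operatorname{Re}R_\delta\Big]. \tag{3.1}$$

The first term is the matrix used in [AL17]. The other terms widen its gap around zero.

**Lemma 3.3.** *For every height $\eta$, $(\gamma,\varepsilon)$-approximate PCP and PCR reduce to one product with $A^\top$ and $\widetilde O(1+\eta/\gamma)$ applications of $(M+1)^{-1}$ and of $R_\delta$ at heights $\delta\ge\eta$. If $M$ has no eigenvalue in $[1-\gamma,1+\gamma]$, the outputs are $\varepsilon$-exact.*

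The proof is in Appendix A.

## 4 A Noise-Stable Fractional Recurrence

Let $T$ be Hermitian with $\|T\|\le1$, and let $\delta\in(0,1]$. We wish to solve $(T+\mathrm i\delta)y=u$ from noisy products with $T$. We measure residuals in the norm

$$\|f\|_*=\|D^{-1/2}f\|,\qquad D=(T^2+\delta^2)^{1/2}.$$

### 4.1 The Generating Function

Set

$$\ell=2+\lceil\ln(1/\delta)\rceil,\quad \beta=1-1/\ell,\quad a=8\ell,\quad \mu=(\delta/a)^{1/\beta},\quad \varrho=1+\mu/2.$$

We have $\delta^{1/(\ell-1)}\ge1/e$ and $a^{1/(\ell-1)}\le16$. Therefore $\delta/(44a)\le\mu\le\delta/a$. Using the principal branch, define

$$\psi(w)=\mathrm ia\big(1-(1-\mu)w\big)^\beta=\sum_{j\ge0}\psi_jw^j,\qquad\text{so that }\psi(1)=\mathrm i\delta .$$

**Lemma 4.1.** *For $t\in[-1,1]$ and $w=|w|e^{\mathrm i\theta}$ with $|w|\le\varrho$ and $|\theta|\le\pi$,*

$$|\psi(w)+wt|\ge\frac{\delta+|t|+2a|\theta|/\pi}{32\ell}.$$

The proof is in Appendix B. The term $|t|$ on the right is the gain from taking $\beta<1$.

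By the lemma, $K(w)=(\psi(w)+wT)^{-1}=\sum_jK_jw^j$ is analytic on a neighborhood of the disk $|w|\le\varrho$. On an eigenvector of $T$ with eigenvalue $t$, Parseval's identity bounds $\sum_j\varrho^{2j}|K_j|^2$ by

$$\frac{(32\ell)^2}{\pi}\int_0^\infty\frac{d\theta}{(\delta+|t|+2a\theta/\pi)^2}=\frac{64\ell}{\delta+|t|}.$$

Hence every vector $f$ satisfies

$$\sum_{j\ge0}\varrho^{2j}\|K_jf\|^2\le64\ell\,\|f\|_*^2. \tag{4.1}$$

### 4.2 The Recurrence Under Noise

Given random matrices $\widehat T_1,\dots,\widehat T_m$, define

$$x_0=\frac u{\psi_0},\qquad x_j=-\frac1{\psi_0}\Big(\widehat T_jx_{j-1}+\sum_{h=1}^j\psi_hx_{j-h}\Big),\qquad y=\sum_{j=0}^mx_j. \tag{4.2}$$

**Theorem 4.2** (stable fractional recurrence). *Let $\sigma^2=2^{-13}/\ell$. Suppose the $\widehat T_j$ are independent, $\mathbb E\widehat T_j=T$, and $\mathbb E\|(\widehat T_j-T)x\|_*^2\le\sigma^2\|x\|^2$ for all $x$. Then, for some $m=O(\ell^2/\delta)$,*

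$$\mathbb E\|u-(T+\mathrm i\delta)y\|_*^2\le\|u\|_*^2/16 .$$

*Proof.* Let $m$ be the least integer with $2\varrho^{-2m}/\mu\le\sigma^2$. Then $m=O(\ell^2/\delta)$. For the analysis, continue (4.2) beyond step $m$ with $\widehat T_j=T$.

Put $\xi_j=(\widehat T_j-T)x_{j-1}$. These are martingale differences, and they vanish for $j>m$. As an identity of power series, (4.2) reads $(\psi(w)+wT)\sum_jx_jw^j=u-\sum_j\xi_jw^j$. Thus

$$x_j=K_ju-\sum_{h=1}^{j}K_{j-h}\xi_h. \tag{4.3}$$

Let $W=\sum_{j\ge0}\varrho^{2j}\mathbb E\|x_j\|^2$. The cross terms in (4.3) have mean zero, so (4.1) gives

$$W\le64\ell\Big(\|u\|_*^2+\sum_{h=1}^m\varrho^{2h}\mathbb E\|\xi_h\|_*^2\Big)\le64\ell\big(\|u\|_*^2+2\sigma^2W\big).$$

The middle expression is finite. Rearranging gives $W\le128\ell\|u\|_*^2$.

Now sum (4.3) over all $j$ and use $K(1)=(T+\mathrm i\delta)^{-1}$. With $e=\sum_{j>m}x_j$, we get

$$u-(T+\mathrm i\delta)y=\sum_{h=1}^m\xi_h+(T+\mathrm i\delta)e .$$

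The first term satisfies $\mathbb E\|\sum_h\xi_h\|_*^2\le\sigma^2W$. For the second, $\|(T+\mathrm i\delta)e\|_*^2=e^*De\le2\|e\|^2$. By Cauchy–Schwarz,

$$2\,\mathbb E\|e\|^2\le2W\sum_{j>m}\varrho^{-2j}\le2W\varrho^{-2m}/\mu\le\sigma^2W.$$

The expected squared residual is therefore at most $4\sigma^2W\le\|u\|_*^2/16$. ∎

**Corollary 4.3.** *Let $B\succ0$ commute with $T$ and have polynomially bounded condition number. Suppose a random matrix $\widehat T$ has mean $T$ and satisfies*

$$\mathbb E\|B^{1/2}(\widehat T-T)x\|_*^2\le\mathcal V\,\|B^{1/2}x\|^2\quad\text{for all }x.$$

*Let a product with $T$ cost $t_0$. Let drawing $\widehat T$ and multiplying by it cost $t_1$, where $t_1$ is at least the dimension of $T$. Then $(T+\mathrm i\delta)^{-1}$ can be applied in time $t_0+(1+\mathcal V)t_1/\delta$.*

*Proof.* Let each $\widehat T_j$ be an average of $1+\lceil\mathcal V/\sigma^2\rceil$ copies of $\widehat T$. The vectors $B^{1/2}x_j$ obey (4.2) with the matrices $B^{1/2}\widehat T_jB^{-1/2}$, to which Theorem 4.2 applies.

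Compute the residual exactly, run the recurrence on it, and repeat. Each round divides $\mathbb E\|B^{1/2}\cdot\text{residual}\|_*^2$ by at least 16. By Markov's inequality, $\widetilde O(1)$ rounds suffice.

The sums over $h$ in (4.2) are evaluated by divide and conquer [HLS85]. Compute the first half of the iterates, add their contribution to the second half by FFT, and recurse on the second half. This costs $O(m\log^2m)$ per coordinate. ∎

## 5 Shifted Systems by Row Sampling

For positive probabilities $p_i$, an *$s$-sample* is the matrix $\Pi=\frac1s\sum_{j=1}^se_{i_j}e_{i_j}^\top/p_{i_j}$, with the $i_j$ drawn independently from $p$. It has mean $I$. If $\|Xe_i\|^2\le c\,p_i$ for all $i$, then

$$\mathbb E\|X(\Pi-I)y\|^2\le\frac1s\sum_i\frac{\|Xe_i\|^2|y_i|^2}{p_i}\le\frac cs\|y\|^2. \tag{5.1}$$

The probabilities needed at one height can be computed from solvers at greater heights.

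**Lemma 5.1** (weights). *Let $G$ be Hermitian, let $\delta$ be a height, and put $\Gamma=I+(G^2+\delta^2)^{-1/2}$. Let $X$ have polynomially bounded size and norm. One can compute positive weights with*

$$w_i\ge\|\Gamma^{1/2}Xe_i\|^2,\qquad \bar w:=\sum_iw_i=O\big(1+\|\Gamma^{1/2}X\|_F^2\big),$$

*using $\widetilde O(1)$ products with $X^*$ and $\widetilde O(1)$ applications of $(G+\mathrm i\delta')^{-1}$ at heights $\delta'>\delta$.*

The proof is in Appendix C.

**Theorem 5.2.** *Let $\eta$ be a height and $t=N+d(F+r_\eta)/\eta$. After $\widetilde O(t)$ preprocessing, $R_\delta$ can be applied in time $t$ for every height $\delta\ge\eta$.*

*Proof.* Let $G=I-M$, so that $(G+\mathrm i\delta)^{-1}=-R_\delta$. Treat the heights in decreasing order. At height $\delta$, Lemma 5.1 with $X=A^\top$ gives weights with $\bar w=O(F+r_\delta)$. Let $\Pi$ be a 1-sample with $p_i=w_i/\bar w$.

We use Corollary 4.3 with shift $\delta/F$ and

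$$T=G/F,\qquad B=M+I,\qquad \widehat T=(I-A^\top\Pi A)/F .$$

Since $\lambda_j+1\le|\lambda_j-1|+2$, we have $BD^{-1}\preceq2F\,\Gamma$. By (5.1),

$$\mathbb E\|B^{1/2}(\widehat T-T)x\|_*^2\le\frac2F\,\mathbb E\|\Gamma^{1/2}A^\top(\Pi-I)Ax\|^2\le\frac{2\bar w}F\|Ax\|^2\le\frac{2\bar w}F\|B^{1/2}x\|^2 .$$

So $\mathcal V=O(1+r_\delta/F)$, $t_0=O(N)$ and $t_1=\widetilde O(d)$. One solve costs $\widetilde O(N+d(F+r_\delta)/\delta)\le\widetilde O(t)$.

The weights for each height are computed once and stored. A solve uses only its own weights, so costs add across heights and do not multiply. ∎

## 6 Shifted Systems by Block Sampling

### 6.1 Reduction to a Small Matrix

Let $H=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. The next two lemmas are proved in Appendix D.

**Lemma 6.1** (splitting). *In time $\widetilde O(N+r^\omega)$ one can compute*

- *an integer $k$ with $r\le k\le\widetilde O(r)$;*
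- *a matrix $Y$ with $n+d$ rows, at most $k$ columns and $\widetilde O(N)$ nonzeros;*
- *a matrix $U$ of size at most $k\times k$, and an invertible real diagonal matrix $\Lambda$,*

*such that $Q=YU$ and $E=H-Q\Lambda Q^*$ satisfy*

$$\|Q^*Q-I\|\le0.01,\qquad\|E\|\le0.01,\qquad\|E\|_F^2\le k,\qquad\|\Lambda^{-1}\|=O(1).$$

We keep $Q$ and $E$ implicit. With $J=\lceil\log_2(1/\gamma)\rceil+2$, define the Hermitian matrix

$$G=2\Big(\Lambda^{-1}-\sum_{j=0}^JQ^*E^jQ\Big).$$

It has size at most $k$ and norm $O(1)$. A product with $Q$, $Q^*$, $E$ or $G$ costs $\widetilde O(N+r^2)$.

**Lemma 6.2.** *The matrix $(M+1)^{-1}$ can be applied in time $N+r^2$. For every height $\delta$:*

1. *applying $R_\delta$ reduces to $\widetilde O(1)$ applications of $(G+\mathrm i\delta)^{-1}$ and $\widetilde O(N+r^2)$ further time;*
2. $\operatorname{tr}(G^2+\delta^2)^{-1/2}=\widetilde O(r_\delta)$.

### 6.2 Sampling the Small Matrix

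**Theorem 6.3.** *Let $\eta$ be a height and $t=N+r\,r_\eta/\eta$. After $\widetilde O(r^\omega+t)$ preprocessing, $(G+\mathrm i\delta)^{-1}$ can be applied in time $t$ for every height $\delta\ge\eta$. It can also be applied to $\lceil\sqrt r\rceil$ vectors at once in time $r^{o(1)}(nd+r\,r_\eta/\eta)$.*

*Proof.* Again treat the heights in decreasing order. Fix $\delta$ and put $\Gamma=I+(G^2+\delta^2)^{-1/2}$.

**Step I: probabilities.** For $0\le j\le J$ let $X_j=Q^*\sum_{h=0}^{J-j}E^h$, so $\|X_j\|\le2$. Apply Lemma 5.1 to each $X_j$ and add the resulting weights. By Lemma 6.2,

$$w_i\ge\max_j\|\Gamma^{1/2}X_je_i\|^2,\qquad\bar w=\widetilde O(1+\operatorname{tr}\Gamma)=\widetilde O(r_\delta).$$

Fact 2.3(1) also gives positive weights $w_i'\ge\|Ee_i\|^2$ with sum $\bar w'=O(k)$. Put $p_i=\frac12(w_i/\bar w+w_i'/\bar w')$ and $s=k+\lceil8\bar w'\rceil$.

**Step II: the estimator.** Draw independent $s$-samples $\Pi_0,\dots,\Pi_J$ and set

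$$y_0=Qx,\qquad y_{j+1}=E\,\Pi_jy_j,\qquad\widehat Gx=2\Big(\Lambda^{-1}x-\sum_{j=0}^JQ^*\Pi_jy_j\Big).$$

We need $y_j$ only on the coordinates sampled by $\Pi_j$, and $\Pi_jy_j$ has at most $s$ nonzeros. Each link of this chain therefore involves only $U$, $\Lambda$, at most $2s$ rows of $Y$, and an $s\times s$ submatrix of $H$. The entries are located by binary search. Thus $\widehat Gx$ costs $\widetilde O(k^2)$.

**Step III: its variance.** By (5.1),

$$\mathbb E\|y_{j+1}\|^2\le(\|E\|^2+2\bar w'/s)\,\mathbb E\|y_j\|^2\le\tfrac12\mathbb E\|y_j\|^2.$$

Induction gives $\Pi_jy_j-E^jy_0=\sum_{h\le j}E^{j-h}(\Pi_h-I)y_h$. Summing over $j$,

$$(G-\widehat G)x=2\sum_{j=0}^JX_j(\Pi_j-I)y_j .$$

The summands are martingale differences. Hence $\mathbb E\widehat G=G$, and (5.1) gives

$$\mathbb E\|\Gamma^{1/2}(\widehat G-G)x\|^2\le\frac{8\bar w}s\sum_j\mathbb E\|y_j\|^2=\widetilde O(r_\delta/k)\,\|x\|^2 .$$

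**Step IV: the solver.** Let $\tau\ge\max\{1,\|G\|\}$ be a constant. Use Corollary 4.3 with $T=G/\tau$, shift $\delta/\tau$ and $B=I$, noting that $D^{-1}\preceq\tau\Gamma$. One solve costs

$$\widetilde O\big(N+r^2+(1+r_\delta/k)k^2/\delta\big)\le\widetilde O(t).$$

As in Theorem 5.2, computing all the weights takes $\widetilde O(1)$ solves.

For $\lceil\sqrt r\rceil$ right-hand sides, share the samples and take a union bound. Every matrix product is then by $A$, by $Y$, by one of their transposes, or by a matrix of size $\widetilde O(r)$. Cut these into $\lceil r\rceil\times\lceil r\rceil$ tiles. Since $r\le1+\min\{n,d\}$, the matrices $A$ and $Y$ have $\widetilde O(nd/r^2)$ tiles. By Fact 2.3(5), each tile costs $r^{2+o(1)}$ for the whole batch. The vector operations and FFTs cost $\widetilde O\big(\sqrt r\,(n+d+r_\delta/\delta)\big)$, which is within the stated bound. ∎

### 6.3 Deflation

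**Lemma 6.4.** *For heights $\delta<\eta$, applying $(G+\mathrm i\delta)^{-1}$ takes $\widetilde O(r^\omega)$ time plus $\widetilde O(1)$ rounds. Each round applies $(G+\mathrm i\eta)^{-1}$ to $\widetilde O(1+\eta r_\eta)$ vectors.*

*Proof.* Let $Z=\mathrm i(\eta-\delta)(G+\mathrm i\eta)^{-1}$. Then

$$G+\mathrm i\delta=(I-Z)(G+\mathrm i\eta),\qquad\|Z\|\le1,\qquad\|(I-Z)^{-1}\|\le\eta/\delta .$$

It suffices to apply $(I-Z)^{-1}$. By Lemma 6.2, $\|Z\|_F^2\le\eta\operatorname{tr}(G^2+\eta^2)^{-1/2}=\widetilde O(\eta r_\eta)$.

Take a sketch $\Omega$ of order $q=\widetilde O(1+\eta r_\eta)$ with $q\ge8\|Z\|_F^2$. Compute $Z\Omega^\top$ to spectral error $1/4$, and let $V$ be an orthonormal basis for the range of the result. Put $Z_\perp=(I-VV^*)Z$. Lemma D.1(c) with $\theta=1/8$ gives

$$\|Z_\perp\|^2\le2\cdot\tfrac1{16}+\tfrac18=\tfrac14 .$$

So $\Psi=(I-Z_\perp)^{-1}$ can be applied using $\widetilde O(1)$ applications of $Z$.

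Let $L=I-V^*Z\Psi V$. Since $I-Z=\Psi^{-1}-VV^*Z$, the Woodbury identity gives

$$(I-Z)^{-1}=\Psi+\Psi VL^{-1}V^*Z\Psi,\qquad L^{-1}=I+V^*Z(I-Z)^{-1}V.$$

In particular $\|L^{-1}\|\le1+\eta/\delta$, so inverting an approximation of $L$ amplifies its error only polynomially. We compute $L$ by applying $Z\Psi$ to all columns of $V$ together, and then invert it. All dense matrices involved have size $\widetilde O(r)$, by (2.1). ∎

## 7 Algorithms and Main Theorems for PCP and PCR

### 7.1 Pseudocode

**Algorithm 1** (PCP of $\chi$, or PCR of $b$; parameter $\eta\in[\gamma,1]$)

1. Divide $A$ by $\sqrt\lambda$, and round $\eta$ down to a height.
2. For block sampling, compute the splitting of Lemma 6.1.
3. For $\delta=\frac1{64},\frac1{128},\dots,\eta$, compute the sampling weights at height $\delta$. Recurrence (4.2) then provides the solver at that height.
4. Optionally, extend the solvers to all heights by Lemma 6.4, and reset $\eta$ to the smallest height.
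5. With $g$ from Lemma 2.2, let $P=\frac12(I+g(S_\eta))$. For PCP, return $P\chi$.
6. For PCR, return $\lambda^{-1/2}\sum_{j=1}^{m'}(M+1)^{-j}PA^\top b$, where $m'=O(\log\frac1{\varepsilon\lambda})$.

### 7.2 Main Theorems

**Theorem 7.1** (main). *For every $A,\lambda,\gamma,\varepsilon$ as in Section 2 and every $\eta\in[\gamma,1]$, $(\gamma,\varepsilon)$-approximate PCP and PCR can be solved with high probability within each of the following times:*

- (a) $\widetilde O\big((\eta N+dF+d\,r_\eta)/\gamma\big)$;
- (b) $\widetilde O\big(r^\omega+(\eta N+r\,r_\eta)/\gamma\big)$;
- (c) $\widetilde O\big(N+r\,r_\gamma^2\big)$;
- (d) $r^{o(1)}\,\widetilde O\big(nd+\sqrt r\,r_\gamma^2\big)$.

*If no $\lambda_j$ lies in $[(1-\gamma)\lambda,(1+\gamma)\lambda]$, the outputs are $\varepsilon$-exact.*

*Proof.* Rounding $\eta$ down to a height changes $\eta$ and $r_\eta$ by factors of at most 64. Lemma 3.3, Theorem 5.2 and SVRG give (a). Lemma 3.3, Lemma 6.2 and Theorem 6.3 give (b).

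For (c) put $\eta=1/r_\gamma$, and for (d) put $\eta=\sqrt r/r_\gamma$. In both cases $r^\omega$ is within the claimed bound. If this value of $\eta$ is below $\gamma$, the claim follows from (b) with parameter $\gamma$.

Otherwise $r_\eta=O(r_\gamma)$. Use Lemma 3.3 at the smallest height, where it needs only $\widetilde O(1)$ solves. Serve the heights below $\eta$ by Lemma 6.4. Each round has $\widetilde O(1)$ vectors in case (c) and $\widetilde O(\sqrt r)$ vectors in case (d). Theorem 6.3 bounds the cost of a round by the claimed time. ∎

**Theorem 7.2** (every threshold). *$(\gamma,\varepsilon)$-approximate PCP and PCR can be solved within each of the times*

$$\widetilde O\Big(N+\frac{dF+\sqrt{Ndr}}\gamma\Big)\qquad\text{and}\qquad\widetilde O\Big(N+r^\omega+\frac{r^2+r\sqrt N}\gamma\Big).$$

*Proof.* For $c>0$, let $\eta$ be the point of $[\gamma,1]$ nearest to $\sqrt{c/N}$. Then

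$$(\eta N+c/\eta)/\gamma=O\big(N+(c+\sqrt{cN})/\gamma\big).$$

Use (2.1), with $c=dr\le dF$ in (a) and $c=r^2$ in (b). ∎

**Theorem 7.3** (most thresholds). *Fix $A$, $\lambda_0\in(0,1/2)$ and $\zeta\in(0,1)$. Each statement below holds for all $\lambda\in[\lambda_0,2\lambda_0]$ outside a set of measure at most $\zeta\lambda_0$.*

1. *For a given $\gamma$, $(\gamma,\varepsilon)$-approximate PCP and PCR can be solved in time $\widetilde O\big(N+\frac{dF}{\zeta\gamma}\big)$, and in time $\widetilde O\big(N+r^\omega+\frac{r^2}{\zeta\gamma}\big)$.*
2. *$\varepsilon$-exact PCP and PCR can be solved in time $\widetilde O(N+r^3/\zeta^2)$, and in time $r^{o(1)}\widetilde O(nd+r^{2.5}/\zeta^2)$.*

*Proof.* Draw $\lambda$ uniformly from the interval. Let $\bar r$ be the value of $r$ at threshold $\lambda_0$, so that $r\le\bar r\le2r$.

At most $3\bar r$ eigenvalues lie in $[\lambda_0/2,4\lambda_0]$. Each of them contributes to $\mathbb E[r_\gamma-r]$ at most

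$$4\int_{\lambda_0}^{2\lambda_0}\frac{d\lambda}{|\lambda_j-\lambda|+\gamma\lambda_0}\le8\ln(1+1/\gamma).$$

Every other eigenvalue has $|\lambda_j-\lambda|\ge(\lambda_j+\lambda)/3$, so together they contribute at most $3\bar r$. By Markov's inequality, $r_\gamma=O(r\log(2/\gamma)/\zeta)$ with probability at least $1-\zeta/2$. Statement 1 follows from (a) and (b) with $\eta=\gamma$.

For statement 2, take $\gamma=\zeta/(24\bar r)$. The probability that some $\lambda_j$ lies within $\gamma\lambda$ of $\lambda$ is at most $3\bar r\cdot4\gamma=\zeta/2$. Outside the two bad events, (c) and (d) give $\varepsilon$-exact outputs in the stated times. ∎

## 8 Conclusion

- A fractional recurrence solves shifted systems in $\widetilde O(1/\delta)$ steps, with sample sizes set by the threshold dimension.
- For every threshold, the term $N/\gamma$ of [AL17] becomes $N+r\sqrt N/\gamma$.
- For most thresholds, exact PCR takes input-sparsity time plus $\widetilde O(r^3)$.

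These gains are in running time and require access to the entries of $A$. We do not reduce the number of calls in the purely black-box model. We have not analyzed floating-point error or run experiments. Whether $\widetilde O(N+r^\omega+r^2/\gamma)$ is attainable at *every* threshold remains open.

# Appendix

## A Proof of Lemma 3.3

**The filter.** By (3.1), $S_\eta=f(M)$ for

$$f(t)=\frac1{h+1}\Big[\frac{t-1}{t+1}+\sum_{\text{heights }\delta\ge\eta}\frac{\delta(t-1)}{(t-1)^2+\delta^2}\Big].$$

For $t\ge0$, each term in the bracket has the sign of $t-1$ and modulus at most 1. So $\|S_\eta\|\le1$. Suppose $v=|t-1|\ge\gamma$.

- If $v\ge1/64$, the first term has modulus $\Omega(1)$.
- If $\eta\le v<1/64$, some height $\delta\ge\eta$ lies in $[v/2,v]$, and its term has modulus at least $2/5$.
- If $v<\eta$, the term with $\delta=\eta$ has modulus at least $\gamma/(2\eta)$.

Thus $|f(t)|\ge\alpha$ for some $\alpha\in(0,1/2)$ with $1/\alpha=\widetilde O(1+\eta/\gamma)$.

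Take $g$ from Lemma 2.2 with accuracy $\varepsilon_1$, and put $p=(1+g\circ f)/2$. Then $0\le p\le1$ on $[0,\infty)$. Moreover $p\le\varepsilon_1$ on $[0,1-\gamma]$ and $p\ge1-\varepsilon_1$ on $[1+\gamma,\infty)$. Since $(M-1)(M+1)^{-1}=I-2(M+1)^{-1}$, we can apply $p(M)$ within the stated budget.

**PCP.** In the eigenbasis of $M$, these three properties of $p$ give Definition 3.1 for $\xi=p(M)\chi$. If there is a gap, they give $\|p(M)-P_1\|\le\varepsilon_1$.

**PCR.** Following [FMMS16], let $\varphi(t)=\sum_{j=1}^{m'}(1+t)^{-j}$ with $m'=\lceil\log_2(1/\varepsilon_1)\rceil$. Put $x=\varphi(M)p(M)A^\top b$.

We have $t\varphi(t)=1-(1+t)^{-m'}\in[0,1]$ and $\varphi\le m'$, so $\sqrt t\,\varphi(t)\le\sqrt{m'}$. The singular value decomposition of $A$ then gives

$$\|(I-P_{1-\gamma})x\|\le\sqrt{m'}\,\varepsilon_1\|b\|.$$

Next, $b-Ax=e(AA^\top)b$ for $e(t)=1-t\varphi(t)p(t)$. This function lies in $[0,1]$, and it is at most $2\varepsilon_1$ for $t\ge1+\gamma$. The vector $b-Ax^*_{1+\gamma}$ is exactly the part of $b$ in the eigenspaces of $AA^\top$ below $1+\gamma$. Hence

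$$\|Ax-b\|\le\|Ax^*_{1+\gamma}-b\|+2\varepsilon_1\|b\|.$$

If there is a gap, the same two estimates give $\|x-x_1^*\|\le(2+\sqrt{m'})\varepsilon_1\|b\|$.

Undoing the scaling multiplies $x$ by $\lambda^{-1/2}$. It therefore suffices to take $\varepsilon_1$ and all application errors polynomially small in $\varepsilon\lambda$. ∎

## B Proof of Lemma 4.1

If the angle between complex numbers $z$ and $z'$ is at least $\phi\in[0,\pi]$, the law of cosines gives

$$|z-z'|\ge\sin(\phi/2)\,(|z|+|z'|)\ge\frac\phi\pi(|z|+|z'|). \tag{B.1}$$

Put $v=(1-\mu)w$, $t'=t/(1-\mu)$ and $s=|1-v|$. Then

$$wt=vt',\qquad |v|\le1-\mu/2,\qquad |t|\le|t'|\le2,\qquad |\psi(w)|=as^\beta .$$

*Case $s\ge1/(2\ell)$.* Here $|\psi|\ge a/(2\ell)=4\ge2|t'|$. So $|\psi+vt'|\ge|\psi|-|t'|\ge(|\psi|+|t|)/3$.

*Case $s<1/(2\ell)$.* Here $|v|\ge1/2$ and $|\arg v|\le\arcsin s\le\pi/(4\ell)$. So $-vt'$ is within angle $\pi/(4\ell)$ of the real axis. Since $\operatorname{Re}(1-v)>0$, the argument of $\psi$ lies in $[\frac\pi{2\ell},\pi-\frac\pi{2\ell}]$. By (B.1), $|\psi+vt'|\ge(|\psi|+|t|/2)/(4\ell)$.

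In both cases,

$$|\psi+wt|\ge\frac{|\psi|+|t|}{8\ell}.$$

It remains to bound $|\psi|$ from below. From $s\ge\mu/2$ we get $|\psi|\ge\delta/2$. From (B.1) we get $s\ge|\theta|/\pi$, and so $|\psi|\ge a|\theta|/\pi$. Averaging the two bounds gives $|\psi|\ge(\delta+2a|\theta|/\pi)/4$. ∎

## C Proof of Lemma 5.1

For real $x$, we claim that up to absolute constants,

$$1+\frac1{\sqrt{x^2+\delta^2}}\ \asymp\ 1+\sum_{\text{heights }\delta'>\delta}\frac{\delta'}{x^2+\delta'^2}.$$

The sum is at most $\sum_{\delta'}\min\{\delta'/x^2,1/\delta'\}$. This consists of two geometric series and is $O(1/\max\{|x|,\delta\})$.

Conversely, let $v=\max\{|x|,2\delta\}$. If $v\le1/64$, the least height $\delta'\ge v$ contributes at least $1/(4v)$. If $v>1/64$, the left side is $O(1)$. This proves the claim.

Applying the claim to the eigenvalues of $G$,

$$\|\Gamma^{1/2}Xe_i\|^2\asymp\|e_i^\top X^*\|^2+\sum_{\delta'>\delta}\delta'\,\|e_i^\top X^*(G+\mathrm i\delta')^{-1}\|^2 .$$

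Fact 2.3(1) estimates all the row norms on the right. If $X$ has $c$ columns, make the solves accurate enough that they add error at most $1/c$ to each estimate of the right side. Then add $2/c$ to each estimate and multiply by a large constant. ∎

## D Appendix for Section 6

Define the norm $\|X\|_{(q)}=(\|X\|^2+\|X\|_F^2/q)^{1/2}$. The next lemma is standard; compare [CNW16].

**Lemma D.1.** *For a fixed matrix $X$ with singular values $\sigma_j$, and a sketch $\Omega$ of order $q$:*

- (a) $\|X^*(\Omega^\top\Omega-I)X\|\le\epsilon_0\|X\|_{(q)}^2$;
- (b) $\|\Omega X\|_{(q)}\le2\|X\|_{(q)}$;
- (c) *if $\theta>0$ and $q\ge\sum_j\sigma_j^2/(\sigma_j^2+\theta)$, then $XX^*\preceq2X\Omega^\top\Omega X^*+\theta I$.*

*Proof.* Group the left singular vectors, in order, into blocks of $q$. Let $s_j$ be the largest singular value in block $j$, so that $\sum_js_j^2\le\|X\|_{(q)}^2$. By a union bound, $\Omega$ embeds the span of every pair of blocks.

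For a unit vector $x$, let $x_j$ be its parts in the corresponding right singular blocks. The quadratic form in (a) has modulus at most $\epsilon_0(\sum_js_j\|x_j\|)^2\le\epsilon_0\sum_js_j^2$. This proves (a).

Part (b) follows from (a) and $\|\Omega X\|_F^2\le(1+\epsilon_0)\|X\|_F^2$.

For (c), apply (a) to $X^*(XX^*+\theta)^{-1/2}$, whose squared $(q)$-norm is at most 2. This gives $X\Omega^\top\Omega X^*\succeq XX^*-\frac12(XX^*+\theta)$. ∎

### D.1 Proof of Lemma 6.1

**Step I: ranges.** Let $A_1=A$ and $A_2=A^\top$. Put $Y_j=A_j\Omega_j^\top$, where the $\Omega_j$ are sketches of order $\lceil r/\epsilon_0^2\rceil$. Let $A_j^\perp$ be $A_j$ with its columns projected off the range of $Y_j$.

Lemma D.1(c) with $\theta=\epsilon_0^2$ gives $\|A_j^\perp\|\le\epsilon_0$. Projection does not increase singular values, so $\|A_j^\perp\|_F^2\le\sum_i\min\{\lambda_i,1\}\le2r$.

Choose $q=\widetilde O(r)$ to be at least $r/\epsilon_0^2$ and at least the number of columns of each $Y_j$. Then $\|A_j^\perp\|_{(q)}\le2\epsilon_0$.

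**Step II: a small core.** Draw independent sketches $\Theta_1,\Theta_2$ of order $q$. Compute $U_j$ such that $\Theta_jY_jU_j$ is an orthonormal basis for the range of $\Theta_jY_j$. Then $L_j=Y_jU_j$ has the same range as $Y_j$, and $\|L_j^\top L_j-I\|\le2\epsilon_0$.

The matrix $\mathcal P_j=L_j(\Theta_jL_j)^\top\Theta_j$ fixes that range pointwise. By Lemma D.1(b), $\|\mathcal P_jX\|_{(q)}\le3\|X\|_{(q)}$ for any $X$ independent of $\Theta_j$. Hence

$$\Delta_j:=(I-\mathcal P_j)A_j=(I-\mathcal P_j)A_j^\perp$$

has $(q)$-norm at most $8\epsilon_0$. Since $\Delta_2$ is independent of $\Theta_1$,

$$\|A-\mathcal P_1A\mathcal P_2^\top\|_{(q)}=\|\Delta_1+\mathcal P_1\Delta_2^\top\|_{(q)}\le32\epsilon_0 .$$

Moreover $\mathcal P_1A\mathcal P_2^\top=L_1WL_2^\top$, where $W=(\Theta_1L_1)^\top(\Theta_1A\Theta_2^\top)(\Theta_2L_2)$. Computing $W$ takes time $\widetilde O(N+r^\omega)$.

**Step III: diagonalization.** By Fact 2.3(4), approximate $\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$ by $V\Lambda V^*$ with absolute error $\epsilon_0$ and $\|V^*V-I\|\le\epsilon_0$. Delete the diagonal entries of $\Lambda$ of modulus below $\epsilon_0$, together with their columns of $V$. The combined error of these two operations has norm $O(\epsilon_0)$ and rank at most $2q$.

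Set $k=2q$, $Y=\operatorname{diag}(Y_1,Y_2)$ and $U=\operatorname{diag}(U_1,U_2)V$. Then $\|Q^*Q-I\|$ and $\|E\|_{(q)}$ are $O(\epsilon_0)$, and $\|\Lambda^{-1}\|\le1/\epsilon_0$. A small enough $\epsilon_0$ gives the lemma. ∎

### D.2 Proof of Lemma 6.2

For nonreal $z$ with $|z|\ge1$, put

$$\Phi(z)=(z-E)^{-1},\qquad C(z)=2\big(\Lambda^{-1}-Q^*\Phi(z)Q\big),$$

and use the same formulas at $z=1$. By the Neumann series, both matrices can be applied in time $N+r^2$. The Woodbury identity gives

$$(z-H)^{-1}=\Phi(z)+2\,\Phi(z)Q\,C(z)^{-1}Q^*\Phi(z). \tag{D.1}$$

If $\Lambda$ is empty, the second term is absent. The lower right block of $(z-H)^{-1}$ is $z(z^2-M)^{-1}$. So it suffices to apply $C(z)^{-1}$ for $z=\mathrm i$ and for $z=\sqrt{1+\mathrm i\delta}$.

**Ridge regression.** We have $\|C(\mathrm i)-2(\Lambda^{-1}+\mathrm i)\|\le0.1$. The diagonal matrix $2(\Lambda^{-1}+\mathrm i)$ has an inverse of norm at most $1/2$. The Neumann series therefore applies $C(\mathrm i)^{-1}$.

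**Item 1.** Let $z=\sqrt{1+\mathrm i\delta}$. Then $\operatorname{Re}z\ge1$ and $|z-1|=\delta/|z+1|\le0.01$. By the resolvent identity,

$$C(z)-C(1)=\mathrm i\delta\cdot\frac2{z+1}Q^*\Phi(1)\Phi(z)Q .$$

The matrix multiplying $\mathrm i\delta$ is within $0.1$ of $I$. Also $\|C(1)-G\|\le3\cdot100^{-J-1}\le\delta/4$. Therefore

$$\|C(z)-(G+\mathrm i\delta)\|\le\delta/2. \tag{D.2}$$

Since $\|(G+\mathrm i\delta)^{-1}\|\le1/\delta$, the Neumann series proves item 1.

**Item 2.** The trace in question is the sum of the singular values of $(G+\mathrm i\delta)^{-1}$. By (D.2), $\|C(z)(G+\mathrm i\delta)^{-1}\|\le3/2$. So the trace is at most $3/2$ times the sum of the singular values of $C(z)^{-1}$, of which there are at most $k$.

All singular values of $\Phi(z)Q$ and $Q^*\Phi(z)$ are at least $1/2$. By (D.1),

$$\sigma_j\big(C(z)^{-1}\big)=O\big(1+\sigma_j((z-H)^{-1})\big).$$

The eigenvalues of $H$ are zeros and the nonzero numbers $\pm\sqrt{\lambda_j}$. Those outside $[1/2,2]$ are at distance $\Omega(1)$ from $z$. Those inside satisfy

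$$\frac1{|z-\sqrt{\lambda_j}|}=\frac{|z+\sqrt{\lambda_j}|}{|1+\mathrm i\delta-\lambda_j|}=O\Big(\frac{\lambda_j}{|\lambda_j-1|+\delta}\Big).$$

Summing the $k$ largest singular values gives $O(k+r_\delta)=\widetilde O(r_\delta)$. ∎
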